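# The Worst-Case Price of Acting on Rankings Alone in Fair Multi-Agent Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team of agents that serves $D$ users and maximizes the generalized Gini welfare of their accumulated rewards. The gradient of this welfare depends only on how the users are ranked, a fact used by the SOTO method of Zimmer et al. (2021). We ask how much welfare a memoryless, impartial policy can guarantee when it sees only this ranking and its current options. The environment may react to the past, provided that every step offers a given welfare in expectation. A policy that sees the numerical scores attains that welfare asymptotically.

For the weights $w_k\propto 2^{-k}$ used with SOTO, the best fraction that rankings can guarantee is $\Theta(D^{-2/3})$. Acting greedily on the Gini gradient guarantees less than $2/D$, and deterministic rank-based policies guarantee $O(\log D/D)$. An explicit randomized policy guarantees $D^{-2/3}/4$ for every weight vector, so these weights are the worst up to a constant factor. For maxmin welfare, the best fraction is $\Theta(1/\log D)$.

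## 1. Introduction

A control system that serves many users must keep track of who has been served well so far. Zimmer et al. (2021) build this information into cooperative multi-agent reinforcement learning. In their SOTO algorithm, agents accumulate the users' scores during an episode, share them, and feed them to a team-oriented policy. That policy is trained on advantages weighted by the gradient of a social welfare function.

For the generalized Gini welfare function (GGF), the gradient gives the $k$-th poorest user a fixed weight $w_k$. As a footnote to their convergence analysis points out, computing it requires only the order of the scores. It is therefore natural to hope that the order also suffices for choosing actions.

However, a ranking does not show which users are nearly tied. If a thousand users are almost level, helping the poorest of them merely passes the large weight to the next one. We determine how much this missing information costs, and how much of the loss a better use of the ranking can recover.

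**Contributions.** We formalize memoryless, impartial rank-based policies, which include an idealization of SOTO's team-oriented policy (Sections 3 and 4.1). We give a randomized policy with guarantee $D^{-2/3}/4$ for all weights (Section 4.2). Our main result is that, in environments that may react to the scores, no policy of this class improves on it by more than a constant factor for the weights used with SOTO (Section 5). We also show that the loss remains polynomial in stationary environments, and is only polylogarithmic when the positive weights are polynomially bounded below.

## 2. Related Work

GGF has been optimized in bandits (Busa-Fekete et al., 2017), deep reinforcement learning (Siddique et al., 2020) and online resource allocation (Pardeshi et al., 2026). Siddique et al. (2026) add the vector of accumulated rewards to the state. These methods all use numerical reward information.

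With numerical scores, our problem is a case of approachability (Blackwell, 1956; Agrawal and Devanur, 2015). Our environments follow the adversarial stochastic input model of Devanur et al. (2011). Greedy steps along subgradients are known to fail on nonsmooth objectives (Nesterov, 2018). Do and Usunier (2022) avoid this for GGF by smoothing it. We borrow that smoothing for our analysis, although a rank-based policy cannot evaluate it.

The closest results that we know concern longest-queue-first scheduling, which uses only the order of the queues (Dimakis and Walrand, 2006; Joo et al., 2009). They measure the throughput of one rule. We optimize over a whole class of rules and treat every GGF.

Ordinal information is also studied in voting (Boutilier et al., 2015) and online learning (Liu et al., 2026). There, the ranked objects are alternatives, whereas here they are the users. Harmonic randomization, which we use for maxmin welfare, appears in the former work. Our comparisons of partial sums follow the approximate majorization approach of Goel and Meyerson (2006). Our hard instances use two standard tools from point processes, hard-core thinning and the Mecke identity (Matérn, 1960; Last and Penrose, 2017).

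## 3. Formalization

**Notations.** Let $[D]=\{1,\dots,D\}$ with $D\ge2$. We write $e_k$ for the $k$-th unit vector, $\mathbf 1_S$ for the indicator of $S$, and $H_D=\sum_{k\le D}1/k$. The tail sums of $v\in\mathbb R^D$ are $\tau_m(v)=\sum_{k\ge m}v_k$, which is $0$ for $m>D$.

### 3.1. Environments

A *menu* is a finite nonempty set $M\subset[0,1]^D$, listing the reward vectors of the joint actions available in a state. Scores start at $X_0=0$. Each step $t$ proceeds as follows:

1. The environment chooses a finitely supported distribution $P_t$ over menus, possibly depending on the past.
2. A menu $M_t\sim P_t$ is drawn and shown to the team.
3. The team chooses $r_t\in M_t$, and $X_t=X_{t-1}+r_t$.

A vector is in *rank coordinates* when its entries are listed by increasing score $X_{t-1}$. Ties are broken before the menu is drawn.

An environment is *stationary* if $P_t$ is fixed. It is *rank-driven* if $P_t$ is fixed in rank coordinates. In the latter case a user's opportunities depend on its standing, in the spirit of the Matthew Effect domain studied by Zimmer et al.

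### 3.2. Fairness Formulation

Fix weights $w_1\ge\dots\ge w_D\ge0$ that sum to one. The GGF is
$$G_w(u)=\sum_k w_k u_k^\uparrow ,$$
where $u^\uparrow$ is $u$ sorted increasingly. Maxmin welfare is $w=e_1$, and the classical Gini welfare is $w_k\propto D-k+1$. We call $w$ *steep* if $0<w_{k+1}\le w_k/2$ for all $k<D$. The weights $w_k\propto2^{-k}$ in the experiments of Zimmer et al. are steep.

The best welfare of expected rewards under $P$ is
$$V(P)=\max\big\{G_w\big(\mathbb E_{M\sim P}\,a(M)\big)\ :\ a(M)\in\operatorname{conv}M\text{ for all }M\big\}.$$
An environment *has value* $V$ if $V(P_t)\ge V$ at every step.

In such an environment, a policy that knows the numerical scores and the horizon $T$ achieves $\mathbb E\,G_w(X_T)\ge TV-\sqrt{DT}$ (Lemma A.2). In a stationary environment no policy exceeds $TV(P)$, by Jensen's inequality. We use $TV$ as the benchmark.

### 3.3. Problem Statement

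An *ordinal policy* $f$ maps each menu, written in rank coordinates, to a distribution over its elements. It is thus memoryless, and it is impartial in that it identifies users only by rank. It may depend on $w$ and $D$. It sees the current rewards numerically, and the agents may coordinate and randomize jointly.

The *guarantee* of $f$ and the best possible guarantee are
$$\rho_w(f)=\inf\ \liminf_{T\to\infty}\frac{\mathbb E\,G_w(X_T)}{TV},\qquad \rho^*_w=\sup_f\rho_w(f),$$
where the infimum is over all $V>0$ and all environments of value $V$. Our goal is to determine $\rho_w^*$.

## 4. Solution Method

All vectors in this section are in rank coordinates.

### 4.1. The Greedy Policy

The *greedy policy* chooses $r\in M$ to maximize $\langle w,r\rangle$. This maximizes SOTO's weighted advantage when the ranking is taken at decision time and the advantages are immediate rewards minus a baseline.

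It is an idealization of SOTO. Our results do not describe its trained networks. Nor do they contradict its convergence theorem, which concerns gradient ascent on expected utilities.

### 4.2. The Root-Prefix Policy

When consecutive users are nearly tied, their effective weights are averaged. A good policy must hedge over the unknown positions and lengths of these groups. The *root-prefix policy* takes each of the following steps with probability $1/2$.

- **Root step.** Find $a\in\operatorname{conv}M$ maximizing $\sum_k\sqrt{w_ka_k}$, and play a random element of $M$ with mean $a$.
- **Prefix step.** Draw $j$ uniformly from $[D]$, and play $r\in M$ maximizing $r_1+\dots+r_j$.

The root step applies $\alpha$-fairness with $\alpha=1/2$ to the Gini-weighted rewards, and it handles short groups. The prefix step handles long groups. Their guarantees meet at length $D^{1/3}$.

## 5. Theoretical Analysis

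All proofs are in Appendix A. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Theorem 5.1.**

1. *For every $w$, the root-prefix policy satisfies*
$$\mathbb E\,G_w(X_T)\ \ge\ \tfrac14D^{-2/3}\,TV-\sqrt{DT}$$
*for all $T$ and all environments of value $V$.*
2. *For every steep $w$ and every ordinal policy, there is a rank-driven environment of some value $V>0$ in which $\mathbb E\,G_w(X_T)\le O(D^{-2/3})\,TV$ for all $T$.*

*Hence $\rho^*_w=\Theta(D^{-2/3})$ for every steep $w$.*

The hard environment in part 2 hides a valuable group of about $D^{1/3}$ users among about $D^{2/3}$ candidates. Each option that serves this group is offered together with decoys that look the same.

The next result shows that randomization accounts for the polynomial improvement over the greedy policy.

**Proposition 5.2.** *The guarantee of the greedy policy is exactly*
$$\min_{k:\,w_k>0}\ \frac{\tau_k(w)}{(D-k+1)\,w_k}.$$
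*This is $(2-2^{1-D})/D$ for $w_k\propto2^{-k}$, and $(D+1)/(2D)$ for the classical Gini welfare. For steep $w$, every deterministic ordinal policy has guarantee at most $(2+3\log_2D)/D$.*

A polynomial loss remains when the environment ignores the scores.

**Theorem 5.3.** *For every steep $w$ and every ordinal policy, some stationary environment $P$ with $V(P)>0$ satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E\,G_w(X_T)}{TV(P)}=O\Big(\sqrt{\tfrac{\log D}{D}}\Big).$$

Such losses require extremely small positive weights.

**Proposition 5.4.** *If $w_{\min}$ is the smallest positive weight, then*
$$\rho_w^*\ge\frac1{2H_D\,(1+\log_2(1/w_{\min}))}.$$
*For maxmin welfare, $1/H_D\le\rho^*_w\le4/H_D$.*

| Weights | Greedy policy | Best ordinal policy |
|---|---|---|
| Classical Gini | $(D+1)/(2D)$ | $\Theta(1)$ |
| $w_k\propto2^{-k}$ | $(2-2^{1-D})/D$ | $\Theta(D^{-2/3})$ |
| Maxmin | $1/D$ | $\Theta(1/\log D)$ |

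The loss is therefore not monotone in the aversion to inequality. Steep weights can be arbitrarily close to $e_1$, yet they are polynomially harder than maxmin welfare itself.

## 6. Conclusion

For the weights used with SOTO, memoryless impartial policies that see only the ranking of the scores can improve the greedy guarantee from order $1/D$ to order $D^{-2/3}$, and no further. Numerical scores remove the asymptotic loss. Polynomially decaying weights reduce it to a polylogarithmic factor.

These are worst-case results. The instances for steep weights use rewards whose range is at least exponential in $D$, like the weights themselves, and we have not optimized constants. For stationary environments, we have only placed the exponent between $1/2$ and $2/3$. Our impossibility results do not cover policies that use memory or user identities.

## References

- Agrawal, S. and Devanur, N. R. Fast algorithms for online stochastic convex programming. *SODA*, 2015.
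- Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- Boutilier, C., Caragiannis, I., Haber, S., Lu, T., Procaccia, A. D., and Sheffet, O. Optimal social choice functions: A utilitarian view. *Artificial Intelligence*, 2015.
- Busa-Fekete, R., Szörényi, B., Weng, P., and Mannor, S. Multi-objective bandits: Optimizing the generalized Gini index. *ICML*, 2017.
- Devanur, N. R., Jain, K., Sivan, B., and Wilkens, C. A. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *EC*, 2011.
- Dimakis, A. and Walrand, J. Sufficient conditions for stability of longest-queue-first scheduling. *Adv. Appl. Probab.*, 2006.
- Do, V. and Usunier, N. Optimizing generalized Gini indices for fairness in rankings. *SIGIR*, 2022.
- Goel, A. and Meyerson, A. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 2006.
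- Joo, C., Lin, X., and Shroff, N. B. Understanding the capacity region of the greedy maximal scheduling algorithm in multihop wireless networks. *IEEE/ACM Trans. Netw.*, 2009.
- Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- Liu, M., Chen, Y., Fan, Z., Farina, G., Ozdaglar, A., and Zhang, K. Online learning and equilibrium computation with ranking feedback. arXiv:2603.19221, 2026.
- Matérn, B. *Spatial Variation*. 1960.
- Nesterov, Y. Complexity bounds for primal-dual methods minimizing the model of objective function. *Math. Program.*, 2018.
- Pardeshi, K., Foubert, S., and Singh, A. Online social welfare function-based resource allocation. arXiv:2602.01400, 2026.
- Siddique, U., Weng, P., and Zimmer, M. Learning fair policies in multi-objective (deep) reinforcement learning with average and discounted rewards. *ICML*, 2020.
- Siddique, U., Li, P., Wallace, C., and Cao, Y. Inference-time policy alignment for fair reinforcement learning. arXiv:2608.00175, 2026.
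- Zimmer, M., Glanois, C., Siddique, U., and Weng, P. Learning fair policies in decentralized cooperative multi-agent reinforcement learning. *ICML*, 2021. arXiv:2012.09421.

## A. Analysis of Ordinal Policies

### A.1. Preliminaries

Let $\Pi$ be the convex hull of the permutations of $w$, so that $G_w(u)=\min_{y\in\Pi}\langle y,u\rangle$. Let $Y$ be the set of nonincreasing vectors in $\Pi$. Averaging $w$ over disjoint intervals of ranks gives an element of $Y$. Every $y\in\Pi$ satisfies
$$\tau_m(y)\ge\tau_m(w)\quad\text{for all }m,\tag{1}$$
because every permutation of $w$ does.

**Lemma A.1.** *If $z$ is nonincreasing and $\tau_m(z)\ge\rho\,\tau_m(w)$ for all $m$, then $\langle z,u\rangle\ge G_z(u)\ge\rho\,G_w(u)$ for all $u\ge0$.*

*Proof.* The first inequality is the rearrangement inequality. The second follows from $G_z(u)=\sum_m(u_m^\uparrow-u^\uparrow_{m-1})\tau_m(z)$, where $u_0^\uparrow=0$. ∎

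For an ordinal policy, let $f(M)$ be its mean reward on $M$, and let $f(P)=\mathbb E_{M\sim P}f(M)$. Both are in rank coordinates.

**Lemma A.2.**

1. *Suppose $\langle y,f(P)\rangle\ge\rho V(P)$ for all $P$ and all $y\in Y$, where $\rho\geq0$. Then $\mathbb E\,G_w(X_T)\ge\rho TV-\sqrt{DT}$ in every environment of value $V$. A policy that knows the numerical scores and $T$ achieves this bound with $\rho=1$.*
2. *In the rank-driven environment given by $P$, we have $\mathbb E\,G_w(X_T)\le T\langle y,f(P)\rangle$ for every $y\in Y$.*

*Consequently,*
$$\rho_w(f)=\inf_{P:\,V(P)>0}\ \min_{y\in Y}\ \frac{\langle y,f(P)\rangle}{V(P)}.\tag{2}$$

*Proof.* (1) Let $\mu=\sqrt{DT}$ and
$$\Phi(x)=\min_{y\in\Pi}\Big\{\langle y,x\rangle+\tfrac\mu2\|y\|_2^2\Big\},$$
with unique minimizer $y(x)$. Then $G_w\le\Phi\le G_w+\mu/2$.

By strong convexity, for every $y'\in\Pi$ and $r\in[0,1]^D$,
$$\langle y',x+r\rangle+\tfrac\mu2\|y'\|^2\ \ge\ \Phi(x)+\tfrac\mu2\|y'-y(x)\|^2+\langle y',r\rangle\ \ge\ \Phi(x)+\langle y(x),r\rangle-\tfrac{D}{2\mu}.$$
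So $\Phi(x+r)$ is at least the right-hand side.

If $x_i\le x_j$ and $y_i(x)<y_j(x)$, swapping these two entries of $y(x)$ would give a second minimizer. Thus $y(x)$, in the rank coordinates of $x$, belongs to $Y$.

Each step therefore increases $\Phi$ by at least $\rho V-D/(2\mu)$ in conditional expectation. Summing gives
$$\mathbb E\,G_w(X_T)\ge\rho TV-\frac{TD}{2\mu}-\frac\mu2=\rho TV-\sqrt{DT}.$$
A policy that knows $x$ can maximize $\langle y(x),r\rangle$ over the menu. Since $y(x)\in\Pi$, the expected maximum is at least $V(P_t)$, which gives $\rho=1$.

(2) By (1) and Lemma A.1, $G_w(X_T)\le G_y(X_T)$. In the rank coordinates of $X_{t-1}$,
$$G_y(X_t)\le\langle y,X_{t-1}+r_t\rangle=G_y(X_{t-1})+\langle y,r_t\rangle .$$
Take expectations and sum. This environment has value $V(P)$ because $G_w$ is symmetric, so (2) follows. ∎

### A.2. Proof of Theorem 5.1, Part 1

**Lemma A.3.** *Let $a$ be the mean reward of the root step on $M$. For all $y\in Y$ and $r\in M$,*
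$$\sum_k\sqrt{w_ky_k}\;r_k\le\sqrt D\,\langle y,a\rangle .$$

*Proof.* Let $K$ be the last index with $y_K>0$. By (1), $w_k=0$ for $k>K$. Summation by parts, with $1/y_0=0$, gives
$$\sum_{k\le K}\frac{y_k-w_k}{y_k}=\sum_{m\le K}\Big(\frac1{y_m}-\frac1{y_{m-1}}\Big)\big(\tau_m(y)-\tau_m(w)\big)\ge0 .$$
Hence $\sum_{k\le K}w_k/y_k\le D$. By Cauchy–Schwarz,
$$S:=\sum_k\sqrt{w_ka_k}\le\sqrt{D\langle y,a\rangle}.$$

If $w_kr_k>0$, then $a_k>0$. Otherwise, moving from $a$ towards $r$ by a fraction $\varepsilon$ would gain order $\sqrt\varepsilon$ and lose only $O(\varepsilon)$. Optimality in the direction $r-a$ now gives
$$\sum_{k:\,a_k>0}\sqrt{w_k/a_k}\;r_k\le S .$$
Since $y_k\le\langle y,a\rangle/a_k$ whenever $a_k>0$, we conclude that
$$\sum_k\sqrt{w_ky_k}\,r_k\le S\sqrt{\langle y,a\rangle}\le\sqrt D\langle y,a\rangle.\qquad∎$$

Next, let $r^{(j)}\in M$ maximize the sum of the first $j$ entries. For $y\in Y$ and $r\in M$,
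$$\langle y,r^{(j)}\rangle\ge y_j\sum_{k\le j}r_k^{(j)}\ge y_j\sum_{k\le j}r_k .\tag{3}$$
Averaging (3) over $j$ and using Lemma A.3, the root-prefix policy satisfies $\langle y,f(M)\rangle\ge\langle z,r\rangle$ for all $r\in\operatorname{conv}M$, where
$$z_k=\frac{\sqrt{w_ky_k}}{2\sqrt D}+\frac{\tau_k(y)}{2D}.$$
The vector $z$ is nonincreasing and does not depend on $M$. By Lemmas A.1 and A.2, it suffices to prove $\tau_m(z)\ge\frac14D^{-2/3}\tau_m(w)$ for every $m$.

Put $W=\tau_m(w)$, which we may assume positive, and $L=\lfloor D^{1/3}\rfloor$.

*Case 1: $\tau_{m+L}(y)\ge W/2$.* Then $\tau_k(y)\ge W/2$ for $m\le k\le m+L$. Hence
$$\tau_m(z)\ge\frac{(L+1)W}{4D}\ge\tfrac14D^{-2/3}W .$$

*Case 2: $\tau_{m+L}(y)<W/2$.* By (1), both $w$ and $y$ have mass at least $W/2$ on $\{m,\dots,m+L-1\}\cap[D]$.

Any two nonincreasing probability vectors $p,q$ on at most $L$ points satisfy $\sum_k\sqrt{p_kq_k}\ge L^{-1/2}$. Indeed, the sum is concave in each vector, and each vector is a mixture of uniform distributions on prefixes. For prefixes of lengths $i\le j$, the sum is $\sqrt{i/j}$. Therefore
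$$\tau_m(z)\ge\frac1{2\sqrt D}\cdot\frac{W}{2\sqrt L}\ge\tfrac14D^{-2/3}W.\qquad∎$$

### A.3. Proof of Theorem 5.1, Part 2

Let $n=\lfloor(D/2)^{1/3}\rfloor$. We may assume $n\ge2$, since bounded $D$ is absorbed in the constant. By Lemma A.2, it suffices to find $P$ and $y\in Y$ with
$$\langle y,f(P)\rangle\le\frac{2400}{n^2}\,V(P),\qquad V(P)>0.\tag{4}$$
We will use $w_{k+d}\le2^{-d}w_k$ and $\tau_k(w)\le2w_k$, both of which follow from steepness.

**Windows and menus.** Split the first $2n^3$ ranks into $2n^2$ windows of length $n$. The rank at *depth* $d\in\{0,\dots,n-1\}$ in window $j$ is $k(j,d)=(j-1)n+d+1$. For nonempty $A\subseteq[n^2]$, define
$$M(d,A)=\Big\{\frac{w_D}{w_{k(j,d)}}\,e_{k(j,d)}\ :\ j\in A\Big\}.$$
Let $\pi_d(j\mid A)$ be the probability that the policy chooses the option in window $j$ from this menu. It is zero when $j\notin A$, including when $A$ is empty.

**Random decoys.** Put $\lambda=9/8$ and $\ell^*=\lfloor\log_\lambda n\rfloor$. For each level $\ell\in\{0,\dots,\ell^*\}$, set
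$$p_\ell=\frac{\lambda^\ell}{54n},\qquad L_\ell=\lfloor n\lambda^{-2\ell}\rfloor .$$
Since $n\lambda^{-2\ell^*}<\lambda^2/n<1$, we have $L_{\ell^*}=0$.

Mark each pair $(j,\ell)$ with $j\in[n^2]$ independently with probability $p_\ell$.

- A mark $(j,\ell)$ *survives* if no other mark $(j',\ell')$ has $\ell'\le\ell$ and $|j-j'|\le L_{\ell'}$. Let $A_\ell$ be the set of windows with a surviving mark of level $\ell$.
- A window $i\in[n^2]$ is *free* if no mark $(j,\ell)$ has $|i-j|\le L_\ell$.

A given window fails to be free with probability at most
$$\sum_\ell(2L_\ell+1)p_\ell\le\frac2{54}\sum_{\ell}\lambda^{-\ell}+\frac1{54n}\sum_{\ell}\lambda^\ell\le\frac{18+9}{54}=\frac12 .\tag{5}$$

The *span* of a mark $(j,\ell)$ is the set of windows $j,\dots,j+L_\ell$, which lies in $[2n^2]$. Two surviving marks with levels $\ell'\le\ell$ are more than $L_{\ell'}\ge L_\ell$ apart, so their spans are disjoint. No span contains a free window.

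**The vector $y$.** Fix the marks and a free window $i$, and let $m=k(i,0)$. Form the following disjoint blocks of ranks:

- window $i$;
- for each surviving mark $(j,\ell)$ with $L_\ell\ge1$ and $\ell<n$, the ranks from $k(j,\ell)$ to the end of window $j+L_\ell$.

Let $y\in Y$ be obtained by averaging $w$ over each block. On window $i$ we have $y_k\le2w_m/n$.

Write $\ell(d)=\min(d,\ell^*)$. We claim that
$$\frac{y_{k(j,d)}}{w_{k(j,d)}}\le\frac{4\lambda^{4d}}{n^2}\qquad\text{for all }d<n\text{ and }j\in A_{\ell(d)}.\tag{6}$$

If $L_{\ell(d)}\ge1$, then $\ell(d)=d$. The rank $k(j,d)$ starts a block of length at least $nL_d\ge n^2\lambda^{-2d}/2$. That block has total weight at most $2w_{k(j,d)}$, which proves (6).

If $L_{\ell(d)}=0$, then window $j$ meets no block, so the left side of (6) is $1$. In this case $\lambda^{2d}>n$, so (6) holds again.

**The distribution $P$.** With a normalizing constant $c>0$, let $P$ offer:

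- the menu $M(d,A_{\ell(d)}\cup\{i\})$ with probability $c\,w_{m+d}/w_m$, for each $d<n$;
- the single option $(w_D/w_m)\mathbf 1_{\{k\ge m+n\}}$ with probability $c$.

Choosing window $i$ whenever it is offered gives every rank $k\ge m$ the expected reward $cw_D/w_m$. Hence $V(P)\ge cw_D$.

No block contains both $m+n-1$ and $m+n$, so $\tau_{m+n}(y)=\tau_{m+n}(w)\le2^{1-n}w_m$. Adding the contributions of window $i$, the decoys and the single option gives
$$\frac{\langle y,f(P)\rangle}{cw_D}\le\frac2n\sum_{d<n}\pi_d\big(i\mid A_{\ell(d)}\cup\{i\}\big)+\frac4{n^2}\sum_{d\ge0}\Big(\frac{\lambda^4}2\Big)^d+2^{1-n}.\tag{7}$$
The last two terms are at most $21/n^2$ and $3/n^2$, respectively.

**The policy rarely finds window $i$.** Fix $d$ and $i$, and write $\ell=\ell(d)$. If $i$ is free, then $(i,\ell)$ is unmarked. Consider adding this mark. It survives, and it is more than $L_\ell$ away from every other mark of level $\ell$. So it changes $A_\ell$ into exactly $A_\ell\cup\{i\}$.

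Adding the mark is an injective operation on configurations. It multiplies their probability by $p_\ell/(1-p_\ell)\ge p_\ell$. Therefore
$$\mathbb E\big[\mathbf 1\{i\text{ is free}\}\,\pi_d(i\mid A_\ell\cup\{i\})\big]\le\frac1{p_\ell}\,\mathbb E\big[\pi_d(i\mid A_\ell)\big].$$
Summed over $i\in[n^2]$, the right-hand side is at most $1/p_\ell$.

Now draw $i$ uniformly and independently of the marks, and condition on $i$ being free. By (5), the conditional expectation of the first sum in (7) is at most
$$\sum_{d<n}\frac{2}{n^2p_{\ell(d)}}=\frac{108}n\sum_{d<n}\lambda^{-\ell(d)}\le\frac{108}n\big(9+n\lambda^{-\ell^*}\big)\le\frac{1188}n .$$
Some choice of marks and free window does no better than this average. For that choice, (7) is at most $(2376+24)/n^2$, which proves (4). ∎

### A.4. Proof of Proposition 5.2

**The greedy policy.** Let $\gamma$ be the stated minimum. By monotonicity and (1), every $y\in Y$ satisfies
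$$y_k\ge\frac{\tau_k(y)}{D-k+1}\ge\gamma w_k .$$
The greedy policy thus has $\langle y,f(P)\rangle\ge\gamma\langle w,f(P)\rangle\ge\gamma V(P)$.

Conversely, let $k$ attain the minimum and always offer $\{e_k,\,(w_k-\varepsilon)\mathbf 1_{[D]}\}$. The value is at least $w_k-\varepsilon$, and the greedy policy chooses $e_k$. Averaging $w$ over $\{k,\dots,D\}$ gives $y\in Y$ with $y_k=\gamma w_k$. Let $\varepsilon\to0$ in (2).

With $s=D-k+1$, the expression being minimized is $(2-2^{1-s})/s$ for $w_k\propto2^{-k}$, and $(s+1)/(2s)$ for the classical Gini weights. Both are smallest at $s=D$.

**Deterministic policies.** Let $M_k=\{e_k,\,D^{-2}\mathbf 1_{[D]}\}$. Suppose the policy chooses $e_k$ from $M_k$ for some $k$ with $w_k\le D^{-3}$. Then this menu alone, with $y=w$, gives a ratio of at most $1/D$ in (2).

Otherwise it chooses $e_k$ for $h\le1+3\log_2D$ values of $k$, because $w_k\le2^{1-k}$. Take $P$ uniform over the menus $M_k$, and take $y$ uniform. Then $V(P)\ge1/D$ and $\langle y,f(P)\rangle\le(1+h)/D^2$. ∎

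### A.5. Proof of Theorem 5.3

Let $h=\lceil2\log_2D\rceil$, $n=\lfloor\sqrt{D/h}\rfloor$ and $s=nh$. We may assume $n\ge2$.

Split the first $ns\le D$ users into $n$ windows of length $s$. Window $j$ starts at user $m_j$, and its *body* consists of all but its first $h$ users. Put $g_j=s/w_{m_j}$. All rewards below are multiplied by one common constant so that they lie in $[0,1]$. We omit this constant, which cancels from the ratio.

**The environment.** Consider the menu $\{g_je_{x_j}:j\in[n]\}$ in rank coordinates, where the $x_j$ are independent and uniform on the respective bodies. Some option $i$ is chosen from this random menu with probability at most $1/n$. Fix this $i$.

The stationary distribution $P$, in user coordinates, offers each of the following with probability $1/2$:

- the same random menu, except that $x_i$ is uniform on all of window $i$;
- a single option $b$, where $b_1=0$ and the first applicable case below defines the increments:

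$$b_{k+1}-b_k=\begin{cases}0&\text{if }k\text{ and }k+1\text{ are both in window }i,\\ 2g_j&\text{if }k\text{ is in the body of window }j,\\ 1/D&\text{otherwise.}\end{cases}$$

Choosing option $i$ whenever it is offered gives every user $k\ge m_i$ an expected reward of at least $1/(2w_{m_i})$. Hence $V(P)\ge1/2$.

**The ranking.** Suppose that the number of steps offering $b$ so far exceeds half the number of other steps. The increments of $b$ then ensure that user $k$ is strictly poorer than user $k'$ whenever $k<k'$ and they are not both in window $i$.

This event has probability tending to one. On it, the random menu has the same law in rank coordinates as in user coordinates, whatever the order inside window $i$. So the policy chooses option $i$ from that menu with probability at most $h/s+1/n=2/n$.

**The welfare.** Let $y$ be $w$ averaged over window $i$. Since $y\in\Pi$, we have $G_w(X_T)\le\langle y,X_T\rangle$ in user coordinates.

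The inner product of $y$ with option $i$ is at most $2$. With any other option of the random menu, it is at most $s2^{-h}\le1/D$.

Whenever $b_{k+1}>b_k$, we have $\tau_{k+1}(y)=\tau_{k+1}(w)\le w_k$. Thus
$$\langle y,b\rangle=\sum_{k<D}(b_{k+1}-b_k)\tau_{k+1}(y)\le\sum_j2g_j\,\tau_{m_j+h}(w)+\frac1D\le4ns2^{-h}+\frac1D\le\frac5D .$$
The limiting ratio is therefore at most $4/n+6/D=O(\sqrt{\log D/D})$. ∎

### A.6. Proof of Proposition 5.4

**The guarantee.** Let $K=1+\lfloor\log_2(1/w_{\min})\rfloor$. For $i\in[K]$, let $m_i$ be the largest $m$ with $\tau_m(w)>2^{-i}$. Every positive tail $\tau_m(w)$ lies in $(2^{-i},2^{1-i}]$ for some $i\in[K]$. For this $i$, we have $m\le m_i$ and $\tau_{m_i}(w)\ge\tau_m(w)/2$.

The policy draws $i$ uniformly, draws $j\ge m_i$ with probability proportional to $1/(j-m_i+1)$, and plays $r^{(j)}$. Let $q_j$ be the resulting probability of $j$.

By (3), $\langle y,f(M)\rangle\ge\langle z,r\rangle$ for all $r\in\operatorname{conv}M$, where $z_k=\sum_{j\ge k}q_jy_j$ is nonincreasing. With $i$ chosen for $m$ as above,
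$$\tau_m(z)=\sum_{j\ge m}(j-m+1)q_jy_j\ge\frac{\tau_{m_i}(y)}{KH_D}\ge\frac{\tau_m(w)}{2KH_D}.$$
Lemmas A.1 and A.2 give the first claim. For maxmin welfare, $K=1$ and only $m=m_1=1$ matters, so the factor $2$ disappears.

**The impossibility for maxmin welfare.** For $s\in[D]$, let $P_s$ offer, with equal probability, the menu $\{j^{-1/2}\mathbf 1_{[j]}:j\in[D]\}$ and the single option $\mathbf 1_{\{k>s\}}$. Then $V(P_s)\ge1/(2\sqrt s)$.

Suppose a policy chooses option $j$ from the first menu with probability $q_j$. Taking $y=\mathbf 1_{[s]}/s$ in (2) gives
$$\rho_w(f)\le\sum_jq_j\frac{\min(j,s)}{\sqrt{js}}\qquad\text{for every }s .$$
Multiplying by $1/s$ and summing over $s$ yields
$$H_D\,\rho_w(f)\le\sum_jq_j\Big(\frac1{\sqrt j}\sum_{s\le j}s^{-1/2}+\sqrt j\sum_{s>j}s^{-3/2}\Big)\le4.\qquad∎$$
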